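# Connected Components and Internal Representations: Counting the Pieces of the Weight Space of Multilayer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the connected components of the set of couplings with which a tree-like network of $K$ sign units and $N$ weights stores $\alpha N$ Gaussian patterns. Their mean number is governed by the Boolean sensitivity of the decoder. For the committee machine we also determine their typical number. At any fixed load where Gardner's entropy is finite, it equals Gardner's volume times $(K/\log K)^N$, up to a factor $e^{\varepsilon N}$ with $\varepsilon\to0$ as $K\to\infty$. The solution space is connected for $\alpha<2/K$, already has exponentially many components at $\alpha=C/K$, and changes regime at $\alpha=2/\log K$. The proofs are rigorous and make no assumption about replica symmetry.

---

Gardner's volume [3] measures how many couplings store a training set, but does not tell whether they can be deformed into one another. Monasson and Zecchina [1,2] cut this volume into convex cells, one for each internal representation, and counted the cells with replicas. They observed that the cells are the connected components for the parity machine, whereas several cells may merge for the committee machine. How many components are left after merging? Later work has probed the geometry of the solutions through local entropies, straight paths and sampling [7]. For related models, average Euler characteristics and numbers of inscribed spheres have been computed [8]. Rigorous work on the tree committee machine bounds its capacity [5,6]. To our knowledge, the only available estimate of the number of components is the decoder-independent count of cells of Cover [4] and Mitchison and Durbin [5], and no nontrivial lower bound is known.

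In this letter we answer the question. We first treat a general decoder on average, and find that the number of hidden units in the Mitchison–Durbin formula must be replaced by the sensitivity. We then obtain the quenched entropy of components of the large committee machine. It differs from Gardner's entropy by an explicit term, whatever the amount of replica symmetry breaking. The upper bound counts maxima of a height function, a classical device also used in [8]. The lower bound constructs states in which every unit is confined to a tiny simplex by patterns that are won by a single vote. It draws on add-one-pattern estimates [9], balanced second moments [10], and conditioning on a mean-field centre [11].

Each hidden unit $\ell=1,\dots,K$ has its own $n=N/K$ inputs and a weight vector $J_\ell\in S^{n-1}$. The $P=\lfloor\alpha N\rfloor$ patterns consist of independent standard Gaussian vectors $\xi^\mu_\ell$ (Ref. [1] takes binary ones), and the outputs $\sigma^\mu$ are fair signs. The *votes* are $\tau^\mu_\ell={\rm sign}(J_\ell\cdot\xi^\mu_\ell)$. For a decoder $f$, the solution space $\Omega$ is the open set of $J$ such that $f(\tau^\mu)=\sigma^\mu$ for all $\mu$, whichever signs are given to vanishing fields. Its normalized volume is $V_G$ and its number of components is $\mathcal C$.

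We write $\nu(F)=\int F\,d\nu$. "W.h.p." means with probability tending to one as $n\to\infty$ at fixed $K,\alpha$. The constants $C,c$ may change from line to line. The standard concentration, net and Sudakov inequalities that we use are in [15].

Call unit $\ell$ *pivotal* for $\tau\in\{\pm1\}^K$ if flipping $\tau_\ell$ changes $f$. The sensitivity $s(\tau)$ is the number of pivotal units.

**Theorem 1.** *For every decoder, with $\tau$ uniform on $\{\pm1\}^K$,*
$$\limsup_{n\to\infty}\frac1N\log E\,\mathcal C\le\inf_{0<z\le1}\Big\{\alpha\log\frac{E(1+z)^{s(\tau)}}2-\log z\Big\}.\tag{1}$$
*If $f$ is invariant under a transitive group of permutations, and the expression in braces is stationary at some $z\in(0,1]$, then the limit exists and equality holds.*

For the parity machine $s=K$, and (1) is the expression of $\mathcal N_R^{(Par)}$ in [1].

*Proof.* Draw independent uniform unit vectors $e_\ell$, and let $J^*$ maximize $\sum_\ell e_\ell\cdot J_\ell$ on the closure of a component. It lies in the closure of a cell of that component, with votes $\tau$. Put $A_\ell=\{\mu:J^*_\ell\cdot\xi_\ell^\mu=0\}$. Almost surely $|A_\ell|<n$, and the Kuhn–Tucker conditions
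$$e_\ell=c^0_\ell J_\ell^*-\sum_{\mu\in A_\ell}c_\ell^\mu\xi^\mu_\ell,\qquad {\rm sign}\,c^\mu_\ell=\tau^\mu_\ell,$$
hold with unique nonzero coefficients. If $\mu\in A_\ell$, then $\ell$ is pivotal for $\tau^\mu$. Otherwise the cell across that wall would belong to the same component and have the same maximizer, which would give $c_\ell^\mu$ the opposite sign.

The *label* $(A_\ell,{\rm sign}\,c^0_\ell)_\ell$ determines $J^*$, then $\tau$, and hence the component. For a fixed label, reversing one vector $\xi_\ell^\mu$ preserves $J^*$ and flips only $\tau_\ell^\mu$. The votes attached to a label are therefore independent fair signs, independent of $J^*$. With $U_\mu=\{\ell:\mu\in A_\ell\}$,
$$E\,\mathcal C\le2^K\sum_{|A_1|,\dots,|A_K|<n}\ \prod_\mu\tfrac12\Pr(\text{all units of }U_\mu\text{ are pivotal}).\tag2$$
Inserting $z^{\sum_\ell|A_\ell|-N}\ge1$ and summing without restriction gives (1).

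For the converse, consider one unit and a set $A$ of $n$ patterns $\xi^\mu=(x^\mu,g^\mu)\in\mathbb R^{n-1}\times\mathbb R$. Let $\lambda$ be a unit vector with $\sum_A\lambda_\mu x^\mu=0$. Let $\lambda_{\min}=\min_A|\lambda_\mu|$, and let $s_{\min}$ be the least singular value of the $n\times(n-1)$ matrix $(x^\mu)$. Since $\lambda$ is uniform up to sign, and by Edelman's estimate [12], each of these two numbers is below $t$ with probability at most $Cn^{3/2}t$. If $\lambda$ is positive, the simplex $\Delta_A=\{J:J\cdot\xi^\mu>0\ \forall\mu\in A\}$ satisfies
$${\rm diam}\,\Delta_A\le\frac{2|\lambda\cdot g|}{\lambda_{\min}s_{\min}}.\tag3$$
Indeed, the last coordinate of $J\in\Delta_A$ has the sign of $\lambda\cdot g$. Rescale that coordinate to $\pm1$. The positive fields then obey $\sum_A\lambda_\mu J\cdot\xi^\mu=|\lambda\cdot g|$, so their norm is at most $|\lambda\cdot g|/\lambda_{\min}$, and (3) follows.

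Thus, with probability at least $n^{-C}$, the hyperplanes of $A$ bound a simplex that no other hyperplane meets. This event is invariant under reversals of patterns. So is the simplex, if we take the smallest one with positive last coordinate, and its votes are therefore fair signs. A product of $K$ such simplices, with correct outputs and pivotal walls, is a component. Hence $E\,\mathcal C$ is at least $n^{-CK}$ times the sum in (2), now taken over $|A_\ell|=n$.

That sum equals $z^{-N}(\frac12E(1+z)^s)^P$ times the probability that every $\ell$ occurs exactly $n$ times in $P$ independent sets $U$ of law proportional to $z^{|U|}\Pr(U\text{ pivotal})$. At the stationary $z$, symmetry makes each mean count $n+O(1)$. The local limit theorem then bounds this probability below by a constant times $N^{-K/2}$. ∎

We now turn to the typical value of $\mathcal C$ for the committee machine. Here $K$ is odd and we may set all $\sigma^\mu=+1$. Define
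$$\alpha_*=\min\Big\{\alpha,\frac2{\log K}\Big\},\qquad\Sigma=\log\frac{e\alpha_*K}2-\frac{\alpha_*}2\log K,$$
so that $\Sigma=\log(K/\log K)$ for all $\alpha\ge2/\log K$. To cover loads on both sides of the capacity, we use the truncated entropy $[x]=\max\{N^{-1}\log x,-L\}$.

**Theorem 2.** *For all $\bar\alpha,L,\varepsilon>0$ there is $C_0$ with the following property. For every odd $K\ge C_0$, every $\alpha\in[C_0/K,\bar\alpha]$ and all large $n$, with probability at least $1-\varepsilon$,*
$$\big|\,[\mathcal Ce^{-N\Sigma}]-[V_G]\,\big|\le\varepsilon.\tag4$$

At fixed load and finite Gardner entropy, (4) reads
$$\frac1N\log\mathcal C=\log K-\log\log K+\frac1N\log V_G+o(1).$$
The replica entropy of the cells is $\log K+O(1)$ at fixed load [1,2]. If that value is right, internal representations overcount components by $\log\log K+O(1)$ per weight.

We shall see that $V_G\ge e^{-C\alpha N}$ w.h.p. when $\alpha$ is below an absolute constant. Theorem 2 therefore gives exponentially many components already at $\alpha=C_0/K$, with $C_0$ large. This scale is optimal. For $\alpha<2/K$, w.h.p. each unit alone can vote $+1$ on all patterns [4]. Moving straight towards these weights keeps positive fields positive, so $\Omega$ is connected.

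In the proof, $o_K(1)$ denotes a quantity that vanishes when first $n\to\infty$ and then $\min(K,\alpha K)\to\infty$, uniformly in $\alpha\le\bar\alpha$. We begin by bounding the cost of one more pattern, uniformly in $K$.

**Lemma 1.** *Suppose that two samples of a probability measure $\nu$ on $S^{n-1}$ lie within angle $\theta$ with probability at most $e^{-n/4}$. Then $Y=\nu(J\cdot\xi>0)$ satisfies $\Pr(Y\le e^{-w})\le C_\theta e^{-c_\theta w}$ for $0\le w\le n/12$.*

*Proof.* Take $R=\lfloor e^w/2\rfloor$ samples, where we may assume $R\ge2$. If they are $\theta$-separated, Sudakov's inequality and Gaussian concentration bound by $R^{-c_\theta}$ the probability that all their fields are negative. Hence $E(1-Y)^R\le R^{-c_\theta}+R^2e^{-n/4}$. On the other hand, $(1-Y)^R\ge\frac12$ when $Y\le e^{-w}$. ∎

Call a probability measure $\pi$ on $(S^{n-1})^K$ *$(L,\delta)$-spread* if its marginal on the first $K_1\ge0.9K$ units is at most $e^{LN}\bigotimes_\ell\nu_\ell$, for some measures satisfying
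$$\nu_\ell(\text{any cap of radius }\phi\le\pi/2)\le(\sin\phi+\delta)^n.\tag5$$
The uniform measure is $(0,\delta)$-spread for any $\delta>0$ and large $n$. For one pattern, let $S(J)=K^{-1/2}\sum_\ell\tau_\ell$.

**Lemma 2.** *Let $\pi$ be $(L,\delta)$-spread, with $\delta\le\delta_0(L)$ and $n\ge n_0(K,L)$. For a new pattern, $Y=\pi(S>0)$ satisfies $E\min\{\log(1/Y),n^2\}^2\le C_L$.*

*Proof.* Constants may depend on $L$. Call $J_\ell$ heavy if the cap of radius $\theta$ around it has marginal mass at least $e^{-n}$, and light otherwise. The heavy points are covered by $e^n$ caps of radius $2\theta$. The mass of having at least $0.3K$ heavy units among the first $K_1$ is therefore at most
$$e^{LN}4^K(1+\delta)^N\big(e(2\theta+\delta)\big)^{0.3N}\le\tfrac14,$$
if $\theta=\delta_0$ is small enough. Split the rest according to the set $I$ of light units, so that $|I|\ge0.6K$, and drop the pieces of mass below $2^{-K-2}$. At least half of the mass remains. Since $\log^2(2/(y+e^{-n^2}))$ is convex and decreasing in $y\in[0,1]$, it suffices to treat one normalized piece, still called $\pi$. For $\ell\in I$, two of its samples have $\angle(J_\ell,J'_\ell)\le\theta$ with probability at most $2^{K+2}e^{-n}$.

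Imposing $\tau_\ell=+1$ successively for $\ell\in I$ secures a majority. Lemma 1 then gives
$$\Pr(Y\le e^{-w})\le CKe^{-cw/K},\qquad w\le n/12.\tag6$$

For moderate $w$, take $t\le\sqrt K$ and $\gamma=t/\sqrt K$. Write $F=\log\pi(e^{tS})=\sum_\ell\log(\cosh\gamma+m_\ell\sinh\gamma)$, where $m_\ell$ is the mean of $\tau_\ell$ under $\pi$ tilted by $\exp(\gamma\sum_{j<\ell}\tau_j)$. This tilt has density at most $e^{2K}$. Given the earlier units, $m_\ell$ is symmetric, and $E(1-m_\ell^2)$ is proportional to the mean angle between two samples. It is thus at least $c$ for $\ell\in I$. Consequently
$$EF=\tfrac12\sum_\ell E\log\big(1+(1-m_\ell^2)\sinh^2\gamma\big)\ge ct^2.$$
By the bounded-differences and Markov inequalities, $F\ge ct^2/2$ and $\pi(e^{2tS})\le e^{3t^2}$ outside an event of probability $2e^{-c't^2}$. Since $e^F-1\le(Y\pi(e^{2tS}))^{1/2}$, we get $\Pr(Y<e^{-w})\le Ce^{-c\min(w,K)}$.

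Integrate this tail for $w\le K$, and its geometric mean with (6) for $K\le w\le n/12$. The remaining range contributes at most $CKn^4e^{-cn/K}$. ∎

Applying Lemma 2 pattern by pattern, as long as the volume exceeds $e^{-N}$, proves the bound $V_G\ge e^{-C\alpha N}$ quoted above.

The lemma also lets us soften the constraints. For a $(1,\delta)$-spread measure $\pi$ and at most $\bar\alpha N$ new patterns, put
$$Z_\beta(\pi)=\pi\big(e^{-\sum_\mu\mathcal E(S^\mu)}\big),\qquad\mathcal E(S)=\min\{\beta,\beta^2\max(-S,0)\},$$
and $Z_\infty(\pi)=\pi(S^\mu>0\ \forall\mu)$. Harden the patterns one at a time. If the partition function without the current pattern is below $e^{-LN}$, then $[Z]$ does not change. Otherwise the corresponding Gibbs measure is $(L+1,\delta)$-spread, and $N[Z]$ drops by at most $\min\{\log(1+Y'/Y),LN\}$. Here $Y'\le1-Y$ is the Gibbs mean of $e^{-\mathcal E(S)}1_{S<0}$, so $EY'\le C(\beta^{-1}+K^{-1/2})$. For every $w>0$, Lemma 2 bounds the mean drop by $e^wEY'+C_{L+1}/w$. Hence, uniformly in $\pi$ and in small $\delta$,
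$$\limsup_{n\to\infty}E\big([Z_\beta(\pi)]-[Z_\infty(\pi)]\big)\to0\qquad\text{as }\beta,K\to\infty.\tag7$$

The upper bound in Theorem 2 now follows. Let $Z_\beta$ refer to the uniform measure. Fix a label as in Theorem 1 and put $T=\bigcup_\ell A_\ell$. For the label to describe a component, every pattern of $T$ must be won by one vote, with its active units voting $+1$. Moreover, $J^*$ must solve the remaining patterns. As $J^*$ is uniform and independent of them, this has conditional probability equal to their Gardner volume, which is at most $e^{\beta|T|}Z_\beta$. A one-vote win has probability at most $K^{-1/2}$. Therefore, for $0<z\le1$,
$$E\,\frac{\mathcal C}{Z_\beta}\le2^Kz^{-N}\big(1+e^\beta K^{-1/2}(1+z)^{(K+1)/2}\big)^P.$$
Take $z=2/(\alpha K)$ if $\alpha\le2/\log K$, and $z=(\log K-\sqrt{\log K})/K$ otherwise. At fixed $\beta$, the right-hand side is at most $e^{N(\Sigma+o_K(1))}$. Markov's inequality and (7) give $[\mathcal Ce^{-N\Sigma}]\le[V_G]+\varepsilon$ with probability at least $1-\varepsilon/2$.

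The lower bound is harder, because a single extra vote can open up an isolated component. Approximate constructions are thus of no use. We need three tools.

**Lemma 3.** *Let $\nu$ be a probability measure on unit vectors and $s>0$. Let $y$ maximize $\log\nu(e^{y\cdot J})-|y|^2/2s$. The probability measure $\tilde\nu\propto e^{y\cdot J}\nu$ has mean $m=y/s$ and satisfies $\tilde\nu\le e^s\nu$. Moreover, $\tilde\nu(e^{v\cdot(J-m)})\le e^{|v|^2/2s}$ for all $v$.*

*Proof.* Stationarity gives $y=sm$, so $|y|\le s$. Comparing $y$ with $0$ gives $\nu(e^{y\cdot J})\ge e^{|y|^2/2s}\ge1$. Comparing $y$ with $y+v$ gives the last claim. ∎

Next consider one unit with $M=an$ patterns, and set
$$D=(ea/2)^n\ge2^{-n}\tbinom Mn,\qquad\delta=a^{-2/5}.$$
A *trap* is a simplex $\Delta_A$, with $|A|=n$, of diameter at most $1/n$. We identify it with its incentre. It is *uncut* if no other pattern hyperplane meets its closure. It is *good* if it is uncut, has diameter at most $2e^{-2\delta n}$, and satisfies $|\sum_\mu\tau^\mu|\le a^{-2/3}M$.

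**Lemma 4.** *For $a$ above an absolute constant, the following hold w.h.p., uniformly for $a$ in bounded sets.*

*(i) Every cap of radius $\phi\le\pi/2$ meets at most $D(\sin\phi+\delta)^n$ traps.*

*(ii) There are at least $De^{-8\delta n}$ good traps.*

*Proof.* (i) Fix a cap, and put $r=\lceil\sqrt a\rceil$ and $s=\sin\min(\phi+1/n,\pi/2)$. Condition on at most $rn$ patterns, and let $A$ contain $j<n$ of them. The line through the vertex of $\Delta_A$ opposite a new wall is uniform in a subspace of dimension $n-j$. It meets the cap enlarged by $1/n$ with probability at most $s^{n-j-1}$. Reversing patterns preserves this line and sends the corresponding vertices to their antipodes. So at most two of the $2^{n-j}$ orientations of the new patterns give a trap.

The number of such sets $A$ is at most $\binom{rn}j\binom M{n-j}\le\binom Mn\binom nj(\frac r{a-1})^j$. Summing over $j\le n$, the conditional mean number of traps meeting the cap is at most
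$$Q=2Ds^{-1}\big(s+\tfrac{2r}{a-1}\big)^n.$$
The $r$-th moment of this number is therefore at most $Q^r$. It exceeds $(4\sqrt a)^{n/r}Q$ with probability at most $(4\sqrt a)^{-n}$. A union bound over nets of mesh $a^{-1/2}$ for the centre and the radius proves (i), since $a^{-1/2}\log a\ll\delta$.

(ii) Use the notation of (3). The sets $A$ with $\lambda>0$ correspond to the vertices of the simple polytope
$$\Big\{\lambda\in\mathbb R_+^M:\ \sum_\mu\lambda_\mu=1,\ \sum_\mu\lambda_\mu x^\mu=0\Big\}.$$
By the Vapnik–Chervonenkis bound, w.h.p. every open half-space through the origin contains more than $j=\lfloor M/2-C\sqrt{nM}\rfloor$ of the $x^\mu$. Any $j$ facets then intersect, so the dual polytope is $j$-neighbourly. A $j$-neighbourly simplicial polytope of dimension $M-n$ with $M$ vertices has at least $h_j=\binom{n-1+j}j$ facets [13]. This gives at least $De^{-\delta n/2}$ sets $A$, whereas their mean number is at most $2D$.

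Discard $A$ if $\lambda_{\min}$ or $s_{\min}$ is below $e^{-2\delta n}$, or if some $cn$ coordinates carry more than $1/10$ of the squared norm of $\lambda$. These events are invariant under reversals. For small $c$ and large $a$ they have probability at most $n^Ce^{-2\delta n}$. So w.h.p. at least $De^{-\delta n}$ unit vectors $\lambda\in\mathbb R^M$ remain. At most $D4^n(a-1)^{-cn}$ sets share more than $cn$ elements with a given one. Hence $0\le\lambda\cdot\lambda'\le1/10$ for all but a fraction $e^{-n}$ of the pairs.

The vector $g$ has not been used yet. Apply Lemma 3 with $s=\sqrt n$ to the uniform measure on the remaining $\lambda$, and put $\hat m=m/|m|$. Under $\tilde\nu^{\otimes2}$, both $\lambda\cdot\hat m-|m|$ and $\lambda\cdot\lambda'-|m|^2$ tend to zero in probability. In particular, we may restrict to $(\lambda\cdot\hat m)^2\le1/5$.

Given $g\cdot\hat m$, the variables $\lambda\cdot g$ are Gaussian, with bounded means and variances in $[4/5,1]$. Their correlations tend to zero in probability, and are at most $1/2$ in modulus outside a set of pairs of mass $e^{-n+2\sqrt n}$. Put $\eta=e^{-6\delta n}$. The mass of $\{|\lambda\cdot g|\le\eta\}$ thus has mean of order $\eta$ and variance $o(\eta^2)$. W.h.p. this yields $\eta De^{-\delta n-o(n)}$ sets $A$, and by (3) their simplices have diameter at most $2e^{-2\delta n}$.

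Given its walls, such a simplex is cut, or violates the bound on $\sum_\mu\tau^\mu$, with probability at most $n^Ce^{-2\delta n}$. For the latter, use Hoeffding's inequality and $a^{-1/3}\gg\delta$. The mean number lost is at most $n^C\eta De^{-2\delta n}$, which is negligible. ∎

The third tool forces an exact tally on one pattern without biasing any field. Let $g_1,\dots,g_r$ be independent standard Gaussians, with $r$ large, and let $\tau_\ell={\rm sign}(h_\ell+g_\ell)$ for given offsets $h_\ell$. Fix a target $y\equiv r\pmod 2$ with $|y|\le r/4$. Call $\ell$ *mild* if $|h_\ell|\le1/10$. Put $d_\ell=E\tau_\ell$ for mild $\ell$ and $d_\ell=0$ otherwise. With a large absolute constant $C_1$, define
$$\gamma=\frac{y-\sum_\ell d_\ell}r,\qquad\omega_\ell=\begin{cases}\gamma^2+1/r&\ell\text{ mild},\\ e^{C_1h_\ell^2}&\text{otherwise.}\end{cases}$$

**Lemma 5.** *There is $\psi(g)\ge0$, supported on $\{\sum\tau_\ell=y\}$, with $E\psi=1$, $E\psi g_\ell=0$ for all $\ell$, and $\|\psi\|_4\le C_re^{C|h|^2}$. Let $\Phi(q)=E\psi(g)\psi(g')$, where the independent standard pairs $(g_\ell,g'_\ell)$ have correlations $q_\ell\in[0,1]$. Then:*

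*(a) $\Phi(q)\le Cr\exp(C\sum\omega_\ell q_\ell^2)$;*

*(b) $E\psi^2\le C\sqrt r\exp(C\sum\omega_\ell)$;*

*(c) $\Phi(q)\le\exp(C_\theta\sum\omega_\ell q_\ell^2)$ if at most $r/4$ of the $q_\ell$ exceed $\cos\theta$.*

*Proof.* Let $p$ be the law of independent signs with means $d_\ell+\gamma\in[-0.41,0.41]$. Put $x_\ell=\tau_\ell-d_\ell-\gamma$. The local limit theorem and Fourier inversion give $p_y=p(\sum\tau_\ell=y)\ge c/\sqrt r$ and $\bar x_\ell=p(x_\ell\mid\sum\tau=y)=O(r^{-1/2})$.

Let $\chi_\ell^\pm(g)\propto e^{-\zeta_\ell g}1\{\pm(h_\ell+g)>0\}$ be probability densities with respect to the Gaussian measure. Define
$$\psi(g)=p\Big(\prod_\ell\chi_\ell^{\tau_\ell}(g_\ell)\ \Big|\ \sum_\ell\tau_\ell=y\Big).$$
Dropping the index $\ell$, write $\chi^\tau=1+u+xv$, where $u,v$ are centred functions of $g$. The marginal density of $g_\ell$ under $\psi$ is $1+u+\bar xv$. It is a mixture of $\chi^\pm$ with weights in $[1/4,3/4]$. The mean of $g$ under it decreases strictly in $\zeta$ and vanishes at some $|\zeta|\le C(1+|h|)$. We choose this value, so that $\|\chi^\pm\|_4\le e^{C(1+h^2)}$.

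For mild $\ell$, that mean is $O(|\gamma+\bar x|)$ at $\zeta=0$, and its slope is bounded away from zero for bounded $\zeta$. Hence $|\zeta|+\|u\|_2\le C(|\gamma|+r^{-1/2})$. With $H=1+\|u\|_2+\|v\|_2$, we have in all cases
$$\|u\|_2^2+\|u\|_2^4+H^4/r\le C\omega,\qquad|Eug|\le CH/\sqrt r,\tag8$$
and also $H^4\le C\omega$ if $\ell$ is not mild.

Write $\langle u,v\rangle=Eu(g)v(g')$. The Hermite expansion gives $|\langle u,v\rangle-q\,Eug\,Evg|\le q^2\|u\|_2\|v\|_2$, and likewise for any two centred functions. Put $z=1+\langle u,u\rangle$, $b=\langle u,v\rangle/z$ and $b'=\langle v,v\rangle/z$. Then $\Phi=G(1)\prod_\ell z_\ell$, where
$$G(s)=p_y^{-2}\,p^{\otimes2}\Big(1_{\sum\tau=\sum\tau'=y}\prod_\ell\big(1+sb_\ell(x_\ell+x'_\ell)+sb'_\ell x_\ell x'_\ell\big)\Big).$$
For $s\in[0,1]$, each factor is the density of a probability law for $(\tau_\ell,\tau'_\ell)$. So $G(1)\le Cr$. By (8), $\sum\log z_\ell\le C+C\sum\omega_\ell q_\ell^2$. This proves (a).

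When all $q_\ell=1$, these laws have $\tau=\tau'$, and both signs have probability at least $c$ at mild sites. If at least half of the sites are mild, then $G(1)\le Cr^{-1/2}p_y^{-2}$. Otherwise $\sum\omega_\ell\ge r/2$, and (a) suffices. This proves (b).

For (c), suppose first that at least $r/4$ non-mild sites have $qH^2>1/16$. Then $\sum\omega_\ell q_\ell^2\ge cr$, and (a) suffices again. Otherwise at least $r/2$ of the pair laws have four atoms of size at least $c_\theta$, for every $s$. Their characteristic functions are bounded by $e^{-c_\theta(\phi^2+\phi'^2)}$ on $[-\pi/2,\pi/2]^2$. Since $|p(xe^{i\phi\tau})|\le|\phi|$, Fourier inversion gives $|G'|\le C_\theta\Lambda$ and $|G''|\le C_\theta\Lambda^2$, where
$$\Lambda=\sum_\ell\Big(\frac{|b_\ell|}{\sqrt r}+\frac{|b'_\ell|}r\Big)\le C\sum_\ell\frac{q_\ell H_\ell^2}r+C\sum_\ell\omega_\ell q_\ell^2.$$
By Cauchy–Schwarz and (8),
$$G(1)-1-G'(0)\le C_\theta\min(\Lambda,\Lambda^2)\le C_\theta\sum_\ell\omega_\ell q_\ell^2.$$
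Finally, $G'(0)=\sum_\ell(2b_\ell\bar x_\ell+b'_\ell\bar x_\ell^2)$. At each site, because $u+\bar xv$ is orthogonal to $1$ and $g$,
$$\log z+2b\bar x+b'\bar x^2=\log z+\frac1z-1+\frac{\langle u+\bar xv,u+\bar xv\rangle}z\le(z-1)^2+q^2\|u+\bar xv\|_2^2\le C\omega q^2.$$
Together with $\log G(1)\le G(1)-1$, this proves (c). ∎

We can now build the components. Set aside the first $M=\lfloor\alpha_*N\rfloor$ patterns, and define $a,D,\delta$ from them. Thus $a\to\alpha_*K\le2K/\log K$ and $\delta=o_K(1)$. A $K$-tuple of uncut traps for these patterns is *locked* if $\sum_\ell\tau^\mu_\ell=1$ for every $\mu\le M$.

On the boundary of the product of locked traps, some pattern loses a positive vote and gains none. That boundary is therefore disjoint from $\Omega$. Distinct locked tuples are disjoint cells of the first $M$ patterns. Hence *$\mathcal C$ is at least the number of locked tuples whose centre solves the other $P-M$ patterns.*

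**Proposition.** *Fix $0<\kappa<1/10$, and put $k=10\lfloor\kappa K/10\rfloor$ and $K_1=K-k$. With probability $1-o_K(1)$, at least $D^{K_1}e^{-11\delta N}$ choices of traps for the first $K_1$ units each have at least $D^kK^{-M/2}e^{-C\kappa N}$ locked completions. The constant $C$ is absolute.*

*Proof.* We choose the first $K_1$ traps at random, in order. Let $t^\mu$ be the current tally of pattern $\mu$, and let $B$ be the set of patterns for which $|t^\mu|$ has ever reached $k/20$. Abort if $|B|>n/a$. Otherwise take the good traps of the next unit for the patterns outside $B$. Keep those that the patterns of $B$ do not cut and that vote against $t^\mu$ for every $\mu\in B$ (voting $+1$ if $t^\mu=0$).

By Lemma 4, w.h.p. there are at least $De^{-9\delta n}$ good traps, and two random ones lie within angle $\pi/6$ with probability at most $e^{-n/2}$. Apply Lemma 1 successively to the patterns of $B$. W.h.p. a fraction at least $e^{-Cn/a}$ has the prescribed votes, while a fraction at most $e^{-\delta n}$ is cut. So w.h.p. at least $De^{-10\delta n}$ traps are kept. Pick one uniformly, or abort if there are fewer.

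The patterns outside $B$ are exchangeable at each step. Their votes therefore have conditional means at most $2a^{-2/3}$ in modulus. By Azuma's inequality, a pattern ever enters $B$ with probability at most $2e^{-c\kappa^2K}$. Since $a\le K$, Markov's inequality bounds the probability of aborting by $o_K(1)$. With tallies frozen upon aborting, their final values obey
$$|t^\mu|\le k/20+1,\qquad E(t^\mu)^2\le C(K+K^2a^{-4/3}).\tag9$$

Split the last $k$ units into ten equal groups, and the $M$ patterns into ten nearly equal classes, one owned by each group. For each of these units, let $\nu$ be uniform on the good traps of its own class. Tilt it into $\tilde\nu_\ell$ by Lemma 3 with $s=n/2$. Lemma 4 gives $\nu(J\cdot v\ge t)\le e^{C\delta n-nt^2/2}$ for all unit vectors $v$ and $t\in[0,1]$. Hence
$$e^{|y|^2/n}\le\nu(e^{y\cdot J})\le e^{C\delta n+|y|^2/2n},$$
so $|m_\ell|^2\le C\delta$. The atoms of $\tilde\nu_\ell$ are at most $e^{Cn}/D$, and a cap of radius $\phi$ has mass at most $(C(\phi+\delta))^n$.

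Let $\hat m_\ell$ be the direction of $m_\ell$ (arbitrary if $m_\ell=0$), and let $J_\ell^\perp$ be the part of $J_\ell$ orthogonal to it. For each pattern that $\ell$ does not own, reveal $\xi_\ell^\mu\cdot\hat m_\ell$. The vote is then ${\rm sign}(h^\mu_\ell+g^\mu_\ell)$, where
$$h_\ell^\mu=\frac{(J_\ell\cdot\hat m_\ell)(\xi_\ell^\mu\cdot\hat m_\ell)}{|J_\ell^\perp|}\ \text{ is known},\qquad g_\ell^\mu=\frac{\xi_\ell^\mu\cdot J_\ell^\perp}{|J_\ell^\perp|}\ \text{ is an unrevealed standard Gaussian}.$$
Each pattern has $r=0.9k$ such voters. Their target is $y^\mu(J)=1-t^\mu-(\text{votes of the owners})$, and $|y^\mu|\le r/4$ by (9). Lemma 5 supplies weights $\psi_J^\mu$, with parameters $\gamma^\mu$ and $\omega^\mu_\ell$.

Fix a small $\theta=\theta(\kappa)$, and take $C_\theta\ge C$ in Lemma 5. Call $J$ *regular* if, for each of the last $k$ units,
$$|J_\ell\cdot\hat m_\ell|\le C\sqrt\delta\qquad\text{and}\qquad C_\theta\sum_\mu\omega_\ell^\mu\le n/32.$$
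Under $\bigotimes\tilde\nu_\ell$, the first condition holds w.h.p. by Lemma 3. For the second, note that the owners' votes on a pattern are independent. By exchangeability and goodness, their means are $O(a^{-2/3})$. The $d_\ell$ are independent and symmetric given $J$. With (9) we find
$$E\sum_\mu\big((\gamma^\mu)^2+1/r\big)\le C_\kappa\,n\,(a/K+a^{-1/3})=n\,o_K(1).$$
This one sum bounds the mild terms of all units. Since $|h_\ell^\mu|\le C\sqrt\delta\,|\xi^\mu_\ell\cdot\hat m_\ell|$, the law of large numbers bounds the non-mild terms of each unit by $Me^{-c/\delta}=n\,o_K(1)$, w.h.p. It also gives $\sum_\mu R_\mu^4\le C_Kn$, where $R_\mu=1+\sup_{J\text{ regular}}\|\psi^\mu_J\|_4$.

Thus, with probability $1-o_K(1)$, this last bound holds and the regular $J$ carry at least half of the mass. Condition on everything revealed so far, and let $\nu_0$ be the normalized restriction of $\bigotimes\tilde\nu_\ell$ to regular $J$. Let $q_\ell$ be the cosine of the angle between $J_\ell^\perp$ and $J_\ell'^\perp$, and put
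$$\Psi_\mu(J)=\prod_{\mu'\le\mu}\psi_J^{\mu'},\qquad\mathcal Z_\mu=\nu_0(\Psi_\mu),\qquad W_\mu=\nu_0^{\otimes2}\big(\Psi_\mu(J)\Psi_\mu(J')e^{n|q|^2/32}\big).$$
By Cauchy–Schwarz in the Hermite basis, $E\psi_J^\mu\psi^\mu_{J'}$ is at most the geometric mean of the two functions $\Phi$, evaluated at $(|q_\ell|)$. Lemma 3 gives $\nu_0^{\otimes2}(e^{n|q|^2/16})\le2^{k+2}$. If $|q_\ell|>\cos\theta$, then $J'_\ell$ lies within $2\theta$ of $\pm J_\ell$. So Lemma 5(c) and (a) yield
$$EW_\mu\le2^{k+2}+4^{k+1}e^{nk/16}(Cr)^M(C\theta)^{nr/4}\le C_K,\tag{10}$$
because $(Cr)^M\le e^{3N}$ and $\theta(\kappa)$ is small.

A bounded second moment only gives success with positive probability, so we follow $\log\mathcal Z_\mu$ pattern by pattern. We use an estimate of the kind found in [14]. For $p=2,4$ and regular $J^1,\dots,J^p$ whose mutual overlaps $q_\ell$ are at most $x$ in modulus,
$$\Big|E\prod_{i\le p}(\psi^\mu_{J^i}-1)\Big|\le C_KR_\mu^p\,x^p.\tag{11}$$
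For $x\ge c_K$ this is Hölder's inequality. Otherwise multiply all overlaps by a complex number $z$. The joint density of the $p$ blocks of fields, relative to independent blocks, is analytic in $z$ and bounded in $L^2$ for $|z|x\le c_K$. Its $j$-th Taylor coefficient is a polynomial of degree at most $2j$. Each factor in (11) is orthogonal to affine functions, so the expectation vanishes to order $p$ at $z=0$. The Schwarz lemma gives (11).

Put $\eta_\mu=\mathcal Z_\mu/\mathcal Z_{\mu-1}-1$ and $X_\mu=\max\{\log n,-\log\mathcal Z_\mu\}$. Stop as soon as $W_\mu>n^2$ or $X_\mu>n^{1/4}$. By (10), w.h.p. the first event never occurs. Before stopping, two samples of $\Psi_\mu\nu_0/\mathcal Z_\mu$ give $e^{n|q|^2/32}$ a mean of at most $e^{4X_\mu}$. By (11), the martingale differences $\eta_\mu$ therefore satisfy
$$E(\eta_\mu^p\mid\text{past})\le C_KR_\mu^p(X_{\mu-1}/n)^{p/2},\qquad p=2,4.$$
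Up to the stopping time, w.h.p. all $|\eta_\mu|\le1/2$. By Doob's inequality, w.h.p. the martingales $\sum\eta_\mu$ and $\sum(\eta_\mu^2-E(\eta_\mu^2\mid\text{past}))$ also stay below $n^{1/5}$ in modulus. Using $\log(1+\eta)\ge\eta-\eta^2$, we get
$$X_\mu\le3n^{1/5}+\frac{C_K}n\sum_{\mu'\le\mu}R_{\mu'}^2X_{\mu'-1}.$$
Grönwall's lemma gives $X_\mu\le C_Kn^{1/5}$. So w.h.p. we never stop, and $\mathcal Z_M\ge e^{-n^{1/4}}$.

The traps have exponentially small diameter. The tuples cut by a pattern outside their own class thus contribute a mean of at most $n^Ce^{-c\delta n}$ to $\mathcal Z_M$, by Cauchy–Schwarz on that pattern. Every other tuple with $\Psi_M>0$ is a locked completion. By Cauchy–Schwarz, Lemma 5(b) and Markov's inequality, w.h.p.
$$\nu_0(\text{locked})\ge\frac{\mathcal Z_M^2}{4\nu_0(\Psi_M^2)}\ge(C\sqrt r)^{-M}e^{-nk}.$$
The atoms of $\nu_0$ are at most $e^{Cnk}D^{-k}$, and $C^M\le e^{\kappa N}$. This gives the stated number of completions.

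The whole procedure succeeds with probability $1-o_K(1)$. Hence, with probability $1-o_K(1)$ over the patterns, its conditional success probability is at least $1/2$. Each first-stage outcome has conditional probability at most $(De^{-10\delta n})^{-K_1}$, and the count follows. ∎

It remains to show that locked tuples fall into the solution space of the other patterns as often as its volume suggests. Let $\pi$ choose uniformly one of the first-stage tuples of the Proposition, and then uniformly one of its completions. By Lemma 4(i), $\pi$ is $(11\delta,\delta)$-spread, with $\nu_\ell$ equal to $D^{-1}$ times the counting measure of traps. Its atoms are at most $e^{-N(\Sigma-C\kappa-o_K(1))}$. With $Z_\infty$ and $Z_\beta$ now referring to the last $P-M$ patterns,
$$\mathcal C\ge e^{N(\Sigma-C\kappa-o_K(1))}Z_\infty(\pi).\tag{12}$$
Let $\Omega'\supset\Omega$ be the solution space of these patterns. Assume $\varepsilon<1/5$. We choose $\beta$ large, then a new angle $\theta$ small, then $t$ large and $\kappa$ small, all independently of $K$.

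Given $J\sim\pi$, draw the $u_\ell\in S^{n-1}$ independently. For $\ell\le K_1$ use the density proportional to $e^{tnJ_\ell\cdot u_\ell}$, and for the other units the uniform one. Let $\rho$ be the density of $u$. By (5) and Laplace's method,
$$\frac1N\log\sup\rho\le11\delta+\max_\phi\{t\cos\phi+\log(\sin\phi+\delta)\}-\max_\phi\{t\cos\phi+\log\sin\phi\}+o(1)=o_K(1).$$
Hence $\{\rho\ge1/2\}$ has volume at least $e^{-No_K(1)}$. The function $\log\rho$ is $tn\sqrt K$-Lipschitz. On the product of spheres, the points at distance more than $d$ from a set of volume $v$ have volume at most $v^{-1}e^{-cnd^2}$. It follows that $\rho\ge e^{-\varepsilon N}$ outside a set whose volume vanishes as $n\to\infty$.

The set $\Omega'$ is independent of $\pi$, and its law is invariant under separate rotations of the spheres. The mean proportion of $\Omega'$ lying in the exceptional set is therefore at most the volume of that set. So w.h.p. the pairs $(J,u)$ with $u\in\Omega'$ have mass at least $\frac12e^{-\varepsilon N}V_G$.

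For these pairs $J$ is nearly a solution. The mean angle between $J_\ell$ and $u_\ell$ exceeds $\theta$ with probability at most $e^{-ct\theta^2N}(Ct)^{N/2}\le e^{-(L+3)N}$, provided $\kappa<\theta/10$ and $t$ is large. When it does not, a new pattern has $E\exp(\theta^{-1/2}|S(J)-S(u)|)\le2e$ for $K\ge4/\theta$. For small $\theta$, Markov's inequality then shows that the pairs with
$$\sum_{\mu>M}|S^\mu(J)-S^\mu(u)|>\varepsilon N/\beta^2$$
have mean mass at most $2e^{-(L+3)N}$. W.h.p. their mass is at most $e^{-(L+2)N}$.

The function $\mathcal E$ is $\beta^2$-Lipschitz and vanishes for $S>0$. On the event $V_G\ge e^{-LN}$ we conclude that, w.h.p.,
$$Z_\beta(\pi)\ge\tfrac14e^{-2\varepsilon N}V_G.$$
Apply (7) with $L+1$ in place of $L$. On the same event, $Z_\infty(\pi)\ge e^{-3\varepsilon N}V_G$ except with probability $\varepsilon/4$. By (12), $[\mathcal Ce^{-N\Sigma}]\ge[V_G]-4\varepsilon$ with probability at least $1-\varepsilon/2$, the inequality being trivial when $V_G<e^{-LN}$. Renaming $\varepsilon$ completes the proof of Theorem 2. ∎

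The proof also explains the form of $\Sigma$. Making $xN$ patterns hinge on one vote costs an entropy $\frac x2\log K$ per weight, and offers each unit $(exK/2)^n$ traps. The best choice is $x=2/\log K$, unless the training set is smaller than that. All further patterns act only through the volume that they leave.

The components that we construct have exponentially small diameter. Their abundance is therefore compatible with the paths between solutions reported in [7], and does not decide whether most of $V_G$ lies in a single component. We have not determined the constant in the onset of disconnection at $\alpha\asymp1/K$, and we have not treated binary patterns.
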